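\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\IR{{\bf R}}
\def\one{{\bf 1}}
\def\acc{{\rm acc}}
\def\eff{{\rm eff}}
\def\F{{\cal F}}
\def\M{{\cal M}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
\Large\bf
A 42\% Speed-Up of the Random-Walk Metropolis
Diffusion Limit, and Its Optimality
among Liftings for Gaussian Targets
\end{center}

\centerline{(Claude. Autonomous unpublished manuscript)}

\begin{abstract}
We add momentum to the random-walk Metropolis algorithm, without gradients
or extra density evaluations. For smooth i.i.d.\ product targets, in
stationarity, this raises the optimal speed of the high-dimensional
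diffusion limit by about 42\%, and moves the optimal acceptance rate from
0.234 to 0.387. We prove a matching upper bound on the stationary mean
squared displacement of every lifted Metropolis algorithm whose memory sees
only the accept/reject decisions. For Gaussian targets, the bound holds in
every dimension and for every number of iterations. For smooth product
targets, with the usual Gaussian proposal law, it holds for every fixed
number of iterations as the dimension tends to infinity.
\end{abstract}

\section{Introduction}

The random-walk Metropolis (RWM) algorithm \cite{metropolis} is the most
basic Markov chain Monte Carlo (MCMC) method, and its efficiency in high
dimensions is known precisely. On smooth i.i.d.\ product targets, each
coordinate of the stationary chain converges to a Langevin diffusion, whose
speed is $\ell^2\acc(\ell)$ for proposal scale $\ell$ and acceptance rate
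$\acc(\ell)$. This speed is largest at acceptance rate 0.234 \cite{RGG}.

A long-standing idea for doing better is to ``lift'' the chain, i.e.\ to give
it a memory which makes it non-reversible \cite{CLP,DHN}. For RWM in one
dimension this gives the guided walk \cite{gustafson}, which keeps its
direction until a proposal is rejected. There are several multivariate
versions \cite{maetal,kamatanisong}, though their gains tend to be
disappointing (see the discussion in \cite{LZL}). Convergence bounds for
Metropolis chains with persistent proposals were recently obtained in
\cite{flow}, where it is noted that at the scaling of \cite{RGG} the
improvement is only of constant order. To our knowledge, the best possible
constant has not been identified.

Roberts and Rosenthal \cite{RR} quantified the gain from one particular
lifting of tempering algorithms. They showed that it replaces
$\ell^2\acc(\ell)$ by $\ell^2\acc(\ell)/(1-\acc(\ell))$, whose maximum is
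about 42\% larger and occurs at acceptance rate 0.387. Their calculation
relies on the temperature being one-dimensional, and on an idealisation which
makes successive accept/reject decisions independent. RWM has neither
feature.

In this paper, we show that their efficiency curve nevertheless governs RWM,
and that there it is both attainable and a ceiling. We give a simple exact
modification of RWM, with one density evaluation per iteration, whose
diffusion limit on smooth product targets has this speed. We then prove that,
on Gaussian targets, no lifting driven by the accept/reject decisions has a
larger stationary mean squared displacement per iteration, whatever the size
of its memory. The reason is statistical: up to a constant factor,
$\ell^2\acc(\ell)/(1-\acc(\ell))$ is the amount of variance in the position
of the chain which one Metropolis decision can explain. We prove that earlier
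decisions cannot increase this amount on average.

We begin (Section~\ref{sec-model}) by defining lifted Metropolis algorithms
and the new algorithm. We next derive (Section~\ref{sec-rescale}) its
diffusion limits (Theorem~\ref{diffthm}) and its optimal scaling
(Corollary~\ref{optcor}). We then turn (Section~\ref{sec-bound}) to the upper
bound, for Gaussian targets and all numbers of iterations
(Theorem~\ref{gaussthm}), and for product targets and fixed numbers of
iterations (Theorem~\ref{productthm}). The longer proofs are in
Sections~\ref{sec-proofdiff} and~\ref{sec-proofkey}.

\section{A Metropolis Algorithm with Momentum}
\label{sec-model}

Let $\pi$ be a positive probability density on $\IR^d$. We write
$\alpha(w)=\min(1,e^w)$, and let $N$ denote a standard normal variable, with
density $\phi$ and distribution function $\Phi$.

A {\it lifted Metropolis algorithm} is specified by the following:
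\begin{itemize}
\item a standard Borel probability space $(\M,\nu)$ of memory states;
\item a measurable map $z:\M\to\IR^d$, giving the proposed increment;
\item a $\nu$-preserving involution $\iota$ of $\M$ with $z(\iota m)=-z(m)$;
\item a Markov kernel $T$ on $\M$ which preserves $\nu$.
\end{itemize}
From the state $(x,m)$, it moves to $(x+z(m),m)$ with probability
$\min\{1,\pi(x+z(m))/\pi(x)\}$, and to $(x,\iota m)$ otherwise. It then
updates the memory using $T$.

The four ingredients may be tailored to $\pi$, and $T$ need not be
reversible. The restriction is that the memory learns about $x$ only through
the decisions. Examples include RWM with any symmetric proposal,
Metropolis-within-Gibbs with random or systematic scan, guided walks with any
number of stored directions, and proposals which are partially refreshed as
in \cite{horowitz}.

Write $(X_n,M_n)$ for the state after $n$ iterations, $Z_n=z(M_{n-1})$ for
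the $n^{\rm th}$ proposed increment, and $B_n$ for the indicator that it is
accepted. Throughout, we start from $(X_0,M_0)\sim\pi\otimes\nu$. The
following fact is standard.

\begin{proposition}\label{invprop}
A lifted Metropolis algorithm preserves $\pi\otimes\nu$. In particular, for
each $n\ge1$, $X_{n-1}$ has law $\pi$ and is independent of $Z_n$.
\end{proposition}

\begin{proof}
The density arriving at $(x,m)$ by acceptance is
$\min\{\pi(x-z(m)),\pi(x)\}$. The density arriving by rejection, from
$(x,\iota m)$, is $\pi(x)$ minus this same quantity. So the first step
preserves $\pi\otimes\nu$, and $T$ does too.
\end{proof}

Our new algorithm, {\it momentum RWM}, has a step size $\sigma>0$, a
parameter $\eps\in[0,1)$, and a momentum vector $p\in\IR^d$ which is
initially $N(0,I_d)$. One iteration from $(x,p)$ is as follows.
\begin{enumerate}
\item Draw $\zeta\sim N(0,I_d)$, and set
$\xi=\eps p+\sqrt{1-\eps^2}\,\zeta$.
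\item With probability $\min\{1,\pi(x+\sigma\xi)/\pi(x)\}$, replace $x$ by
$x+\sigma\xi$.
\item Otherwise, keep $x$, and replace $p$ by $p-2\eps\xi$.
\end{enumerate}
We write $P_n$ for the momentum after $n$ iterations. The case $\eps=0$ is
ordinary RWM.

This is a lifted Metropolis algorithm. Take $m=(p,\zeta)$,
$\nu=N(0,I_{2d})$ and $z(m)=\sigma\xi$, let $T$ redraw $\zeta$, and let
$\iota$ be the orthogonal reflection
$(p,\zeta)\mapsto(p-2\eps\xi,\ \zeta-2\sqrt{1-\eps^2}\,\xi)$.
For $\eps>0$ the chain $(X_n,P_n)$ is also irreducible and aperiodic. Indeed,
rejection is possible for all $\xi$ outside a set of finite Lebesgue measure,
so two rejections followed by an acceptance give an everywhere positive
density.

To see why the algorithm helps, let $a$ be its acceptance rate, and for
$\eps>0$ put $\kappa=\sigma a/[2\eps(1-a)]$. In one iteration, $x+\kappa p$
changes by
\begin{equation}\label{increment}
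\sigma\xi\,{B-a\over1-a}\,,
\end{equation}
where $B$ is the acceptance indicator. Thus $x+\kappa p$ follows each
accepted proposal, and also steps away from each rejected one. If
$\eps\gg\sigma$ then $\kappa$ is small, and each coordinate of $x$ tracks
this motion. In effect, the backward steps are stored in $p$ and carried out
in small instalments by later proposals. If also $\eps\ll1$, then those
proposals still point in almost fresh directions. (Stepping away from
unsuccessful trials is familiar in stochastic optimisation \cite{arnold},
where no distribution has to be preserved.)

\section{Diffusion Limits and Optimal Scaling}
\label{sec-rescale}

We work in the framework of \cite{RGG}. By a {\it smooth product target} we
mean $\pi_d(x)=\prod_{i=1}^d f(x_i)$, where $f=e^g$ is a probability density,
$g$ is $C^3$ with $g''$ and $g'''$ bounded, and $\int (g')^8f<\infty$. Let
$c>0$ be given by $c^2=\int(g')^2f$. Integration by parts gives
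$\int g'f=0$ and $\int g''f=-c^2$. For $\ell>0$, define
$$
\acc(\ell)=2\,\Phi(-c\ell/2),
\qquad
\eff(\ell)=\ell^2\,{\acc(\ell)\over1-\acc(\ell)}\,.
$$
Then $\eff(\ell)=h(c\ell)/c^2$, where
$$
h(s)={2s^2\,\Phi(-s/2)\over1-2\,\Phi(-s/2)}\,,\qquad h(0)=0.
$$
The function $h$ is bounded and continuous. Numerically, its maximum is
$h_*\doteq1.89$, at $s\doteq1.73$ \cite{RR}.

The {\it Langevin diffusion with speed $v$} is the solution of
$dU_t={v\over2}\,g'(U_t)\,dt+\sqrt v\,d{\cal W}_t$ with $U_0\sim f$, where
${\cal W}$ is standard Brownian motion. Write $X_{n,i}$ and $P_{n,i}$ for the
coordinates of $X_n$ and $P_n$. The following is proved in
Section~\ref{sec-proofdiff}.

\begin{theorem}\label{diffthm}
Run momentum RWM in stationarity on a smooth product target, with
$\sigma=\ell/\sqrt d$ and $\eps=\eps_d$. Let $a=\acc(\ell)$, and let
$d\to\infty$.
\hfil\break {\bf (i)} If $\eps_d\,d^{1/2}\to\infty$ and
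$\eps_d\,d^{1/4}\to0$, then $(X_{\lfloor td\rfloor,1})_{t\ge0}$ converges
weakly to the Langevin diffusion with speed $\eff(\ell)$.
\hfil\break {\bf (ii)} If $\eps_d\,d^{1/2}\to\lambda\in[0,\infty)$, then
$(X_{\lfloor td\rfloor,1},P_{\lfloor td\rfloor,1})_{t\ge0}$ converges weakly
to the solution of
\begin{align*}
dU_t&=\Big[a\ell\lambda\,Q_t+{a\ell^2\over2}\,g'(U_t)\Big]dt
+\ell\sqrt a\;d{\cal W}_t\,,\\
dQ_t&=\Big[a\ell\lambda\,g'(U_t)-2(1-a)\lambda^2Q_t\Big]dt
+2\lambda\sqrt{1-a}\;d{\cal W}'_t\,,
\end{align*}
with $(U_0,Q_0)\sim f\otimes\phi$ and independent Brownian motions
${\cal W},{\cal W}'$.
\hfil\break In both cases, the acceptance rate converges to $a$.
\end{theorem}

For $\lambda=0$, part (ii) is the limit of \cite{RGG}, with speed $\ell^2a$.
For $\lambda>0$ it contains Hamilton's equations, even though the algorithm
never evaluates a gradient: the force comes from the rejections. (For
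Hamiltonian limits of chains with momentum on discrete spaces, see
\cite{BGZ}.)

Part (i) gives the same diffusion as for RWM, run faster by the factor
$1/(1-a)$. Since $\ell^2\acc(\ell)$ has maximum $1.33/c^2$ (to two decimal
places), we obtain:

\begin{corollary}\label{optcor}
In the setting of Theorem~\ref{diffthm}(i), for example with
$\eps_d=d^{-1/3}$, the limiting speed is maximised at $\ell\doteq1.73/c$,
with acceptance rate approximately $0.387$. The maximum is $h_*/c^2$, which
is approximately $1.425$ times the limiting speed of optimally scaled RWM.
\end{corollary}

\section{An Upper Bound for All Liftings}
\label{sec-bound}

Momentum RWM remembers a single vector, and one might hope to gain more by
remembering more. To compare arbitrary liftings, which need not have
diffusion limits, we use the mean squared displacement $\E|X_n-X_0|^2$. For
$n=1$ this is the usual expected squared jumping distance, and the effects of
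momentum appear at larger $n$.

\begin{theorem}\label{gaussthm}
Let $\pi$ be a Gaussian density on $\IR^d$ with covariance $\Sigma$, and let
$|x|_\Sigma^2=x^T\Sigma^{-1}x$. Then every lifted Metropolis algorithm, in
stationarity, satisfies
$$
\E|X_n-X_0|_\Sigma^2\ \le\ n\,\E\,h(|Z_1|_\Sigma)\ \le\ h_*\,n
$$
for all $d\ge1$ and $n\ge1$.
\end{theorem}

The proof follows what an observer of the decisions can learn about $X_0$.
Limits on the information in comparisons are also used for lower bounds in
optimisation \cite{teytaud}, but here we need the exact constant. Write
$Y\preceq N$ if $\E\,u(Y)\le\E\,u(N)$ for every convex function $u$. A
theorem of Harg\'e \cite{harge} gives the following.
\begin{quote}
{\bf (H)} If $X$ has a log-concave density with respect to $N(0,I_d)$, then
$\langle e,X-\E X\rangle\preceq N$ for every unit vector $e$.
\end{quote}
Our main tool is the next inequality, proved in Section~\ref{sec-proofkey}.
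It bounds the variance explained by one decision by a {\it linear} functional
of the law of the acceptance probability, which can then be averaged over the
past.

\begin{proposition}\label{keyprop}
There are functions $\psi_s(t)\ge0$, jointly continuous in $s>0$ and
$t\in[0,1]$, with the following properties.
\hfil\break (i) $\E\,\psi_s\big(\alpha(sN-s^2/2)\big)=h(s)/4$.
\hfil\break (ii) If $Y\preceq N$, and $A$ is any $[0,1]$-valued random
variable on the same space with $b=\E A\in(0,1)$, then
$$
{(\E[YA])^2\over b(1-b)}\ \le\ \E\,\psi_s(A)\,.
$$
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{gaussthm}]
After an affine change of variables, $\pi=N(0,I_d)$. Let $\omega$ consist of
$M_0$ and the i.i.d.\ uniform variables used to simulate $T$. It is
independent of $X_0$ and of the uniform variables used for the decisions. Let
$\F_k$ be generated by $\omega,B_1,\ldots,B_k$. Then $Z_{k+1}$ and
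$\Delta_k=X_k-X_0$ are $\F_k$-measurable.

Let $\mu_k=\E[X_0\,|\,\F_k]$, a martingale with $\mu_0=0$. Since
$\E|X_n|^2=\E|X_0|^2$,
$$
\E|\Delta_n|^2=-2\,\E\langle X_0,\Delta_n\rangle
=-2\,\E\langle\mu_n,\Delta_n\rangle\,.
$$
Hence, by the Cauchy-Schwarz inequality,
\begin{equation}\label{martbound}
\E|\Delta_n|^2\ \le\ 4\,\E|\mu_n|^2
\ =\ 4\sum_{k=1}^n\E|\mu_k-\mu_{k-1}|^2\,.
\end{equation}

The $j^{\rm th}$ acceptance probability is $\alpha(w_j(X_0))$, where
$$
w_j(x)=-\langle Z_j,\,x+\Delta_{j-1}\rangle-|Z_j|^2/2
$$
is an $\F_{j-1}$-measurable affine function. By Bayes' formula, the law of
$X_0$ given $\F_{k-1}$ has density, with respect to $N(0,I_d)$, proportional
to
$$
\prod_{j<k}\alpha(w_j(x))^{B_j}\,\big[1-\alpha(w_j(x))\big]^{1-B_j}\,.
$$
Both $\alpha$ and $1-\alpha$ are log-concave, so (H) applies to this law.

Fix $k$, and let $s=|Z_k|$, $A=\alpha(w_k(X_0))$, $b=\E[A\,|\,\F_{k-1}]$, and
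$\gamma=\Cov(X_0,A\,|\,\F_{k-1})\in\IR^d$. If $\gamma=0$, which includes the
cases $s=0$ and $b=1$, then $\mu_k=\mu_{k-1}$. Otherwise,
$\mu_k-\mu_{k-1}=\gamma\,(B_k-b)/[b(1-b)]$. Applying
Proposition~\ref{keyprop}(ii) conditionally, with
$Y=\langle\gamma/|\gamma|,\,X_0-\mu_{k-1}\rangle$, gives
$$
\E\big[|\mu_k-\mu_{k-1}|^2\,\big|\,\F_{k-1}\big]
={|\gamma|^2\over b(1-b)}\ \le\ \E[\psi_s(A)\,|\,\F_{k-1}]\,.
$$
As $\psi_s\ge0$, it follows that
$\E|\mu_k-\mu_{k-1}|^2\le\E[\psi_s(A)\one_{s>0}]$.

Finally, by Proposition~\ref{invprop}, conditional on $Z_k$ alone, the
variable $w_k(X_0)=-\langle Z_k,X_{k-1}\rangle-s^2/2$ has law
$N(-s^2/2,s^2)$. So Proposition~\ref{keyprop}(i) gives
$\E|\mu_k-\mu_{k-1}|^2\le\E\,h(|Z_k|)/4$, and the result follows
from~\eqref{martbound}.
\end{proof}

In particular, the constant in Corollary~\ref{optcor} cannot be improved.

\begin{corollary}\label{speedcor}
For each $d$, run any lifted Metropolis algorithm in stationarity on
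$N(0,I_d)$, and let $j$ be an independent uniformly chosen coordinate. If
$(X_{\lfloor td\rfloor,j})_{t\ge0}$ converges weakly to the Langevin
diffusion with speed $v$, then $v\le h_*$. Momentum RWM attains $v=h_*$.
\end{corollary}

\begin{proof}
By Fatou's lemma and Theorem~\ref{gaussthm},
$2(1-e^{-vt/2})=\E(U_t-U_0)^2\le h_*t$. Let $t\searrow0$. The last claim is
Corollary~\ref{optcor}.
\end{proof}

For other product targets we have the following, which is proved in
Section~\ref{sec-proofdiff}. Part (ii), applied to Gaussian $f$, also shows
that the first bound of Theorem~\ref{gaussthm} is asymptotically sharp at
every proposal scale.

\begin{theorem}\label{productthm}
Fix a smooth product target and $\ell>0$, and run all chains in stationarity.
\hfil\break {\bf (i)} For each $d$, take any lifted Metropolis algorithm with
$Z_1\sim N(0,\ell^2I_d/d)$. Then for every fixed $n\ge1$,
$$
\limsup_{d\to\infty}\ {1\over n}\,\E|X_n-X_0|^2\ \le\ \eff(\ell)\,.
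$$
{\bf (ii)} For momentum RWM with $\sigma=\ell/\sqrt d$ and $\eps=n^{-1/3}$,
we have ${1\over n}\E|X_n-X_0|^2\to\eff(\ell)$ whenever $n\to\infty$ and
$d/n\to\infty$. Hence $\eff(\ell)$ is the smallest constant for which (i)
holds.
\end{theorem}

We close this section with three comments on the scope of these bounds.
First, for non-Gaussian targets we have not proved the upper bound when $n$
is of order $d$. Second, algorithms which change the acceptance mechanism, or
which steer using gradients or the numerical values of $\pi$ (e.g.\
\cite{neal,dbps,pozza}), are not lifted Metropolis algorithms in our sense.
Third, the bounds concern displacement and diffusion speed, and other
criteria can behave differently. For example, if $f=\phi$ and
$\lambda=\ell\sqrt a/[2(1-\sqrt a)]$, then the linear drift in
Theorem~\ref{diffthm}(ii) has the double eigenvalue
$-(1+\sqrt a)\,\eff(\ell)/2$. So its autocorrelations at long lags decay
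faster than those in Theorem~\ref{diffthm}(i).

\section{Proofs of Theorems~\ref{diffthm} and~\ref{productthm}}
\label{sec-proofdiff}

Let $\sigma=\ell/\sqrt d$, $s=c\ell$, and $a=\acc(\ell)$. Consider one
iteration of momentum RWM from $(x,p)\sim\pi_d\otimes N(0,I_d)$, with
acceptance indicator $B$. Write $\E_0$ for expectation given $(x,p)$, and
$\|\cdot\|_r$ for the unconditional $L^r$ norm. Unconditionally, $\xi$ is
$N(0,I_d)$ and independent of $x$. Also, $\E_0\xi_1=\eps p_1$ and
$\E_0\xi_1^2=1-\eps^2+\eps^2p_1^2$.

\begin{lemma}\label{momentlemma}
As $d\to\infty$ and $\eps\to0$, at any relative rates,
\hfil\break (i)
$\big\|\E_0[\xi_1B]-a\eps p_1-{a\over2}\sigma g'(x_1)\big\|_2
=O(\eps^2)+o(\sigma)$;
\hfil\break (ii) $\|\E_0[\xi_1^2B]-a\|_2\to0$ and $\E B\to a$;
\hfil\break (iii) $\|\E_0[\xi_1B]\|_4=O(\eps+\sigma)$.
\end{lemma}

\begin{proof}
Write the log density ratio as $W_1+W'$, where
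$W_1=g(x_1+\sigma\xi_1)-g(x_1)=\sigma g'(x_1)\xi_1+O(\sigma^2\xi_1^2)$.
All sums below are over $i\ge2$. Let $S=\sigma(\sum g'(x_i)^2)^{1/2}$ and
$N=\sigma\sum g'(x_i)\zeta_i/S$, with $N=\zeta_2$ if $S=0$. Then $N$ is
standard normal and independent of $(x,p,\zeta_1)$. Let $W^\circ=sN-s^2/2$.
With $\alpha'(w)=e^w\one_{w<0}$, we have $\E\,\alpha(W^\circ)=a$ and
$\E\,\alpha'(W^\circ)=a/2$.

By Taylor's theorem,
\begin{align*}
W'-W^\circ={}&\big(\sqrt{1-\eps^2}\,S-s\big)N+\eps\sigma\sum g'(x_i)p_i\\
&+{1\over2}\Big(\sigma^2\sum g''(x_i)\xi_i^2+s^2\Big)
+O\Big(\sigma^3\sum|\xi_i|^3\Big).
\end{align*}
Now $|S-s|\le|S^2-s^2|/s$, and a centred sum of $d-1$ i.i.d.\ terms with
finite fourth moment has $L^4$ norm $O(\sqrt d)$. Therefore
\begin{equation}\label{Wapprox}
\|W'-W^\circ\|_4=O(\eps+\sigma)\,.
\end{equation}
Since $\alpha$ is 1-Lipschitz and $\|W_1\|_4=O(\sigma)$, this gives (ii).

Given $(x,p)$, the variables $\xi_1$ and $W'$ are independent, so
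$$
\E_0[\xi_1B]=\eps p_1\,\E_0\,\alpha(W')
+\E_0\Big[\xi_1W_1\int_0^1\alpha'(W'+tW_1)\,dt\Big].
$$
This gives (iii). By \eqref{Wapprox}, the first term is
$a\eps p_1+O(\eps^2+\eps\sigma)$ in $L^2$. The integral differs from
$\alpha'(W^\circ)$ by a bounded variable which tends to zero in probability,
because $W^\circ$ has a fixed continuous law. So, by H\"older's inequality,
the second term is
$$
\sigma g'(x_1)\,\E_0[\xi_1^2\alpha'(W^\circ)]+o(\sigma)
={a\over2}\,\sigma g'(x_1)+o(\sigma)
$$
in $L^2$. This gives (i).
\end{proof}

For $\eps>0$, let $\kappa=\sigma a/[2\eps(1-a)]$ and
$Y_n=X_{n,1}+\kappa P_{n,1}$. By \eqref{increment},
Lemma~\ref{momentlemma}, and the identity $(B-a)^2=(1-2a)B+a^2$,
\begin{equation}\label{Ymoments}
\begin{split}
d\,\E_0[Y_1-Y_0]&={\eff(\ell)\over2}\,g'(X_{0,1})+O(\sqrt d\,\eps^2)+o(1),\\
d\,\E_0[(Y_1-Y_0)^2]&=\eff(\ell)+o(1),
\end{split}
\end{equation}
with errors measured in $L^2$. Note that the terms in $\eps p_1$ have
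cancelled.

\begin{proof}[Proof of Theorem~\ref{diffthm}]
We use the following consequence of \cite[Theorem~7.4.1]{EK}. For each $d$,
let $(V_n)$ be a function of a stationary Markov chain, with values in a
fixed Euclidean space. Suppose that $V_0$ converges in law, that
$\E|V_1-V_0|^4=O(d^{-2})$, and that in $L^2$,
$$
d\,\E_0[V_1-V_0]-F(V_0)\to0,\qquad
d\,\E_0[(V_1-V_0)(V_1-V_0)^T]\to\Gamma,
$$
where $F$ is Lipschitz, $\|F(V_0)\|_2$ is bounded, and $\Gamma$ is a constant
matrix. Then $(V_{\lfloor td\rfloor})$ converges weakly to the diffusion with
drift $F$ and covariance $\Gamma$. (By stationarity, the errors in the
compensators over $O(d)$ steps tend to zero in $L^1$. The fourth moment bound
controls the largest jumps.)

For (ii), take $V_n=(X_{n,1},P_{n,1})$, whose increment is
$(\sigma\xi_1B,\,-2\eps\xi_1(1-B))$. The product of the two components is
zero. Since $d\sigma\eps\to\ell\lambda$ and $d\eps^2\to\lambda^2$,
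Lemma~\ref{momentlemma} gives the stated drift, and
$\Gamma={\rm diag}(a\ell^2,\,4(1-a)\lambda^2)$.

For (i), we have $\kappa\to0$ and $\sqrt d\,\eps^2\to0$. As $g'$ is
Lipschitz, we may replace $g'(X_{0,1})$ by $g'(Y_0)$ in \eqref{Ymoments}.
Hence $(Y_{\lfloor td\rfloor})$ converges to the Langevin diffusion with
speed $\eff(\ell)$.

It remains to show that $\max_{n\le td}\kappa|P_{n,1}|\to0$ in probability,
for each $t$. The increments of $P_{n,1}$ are $O(\eps)$ in $L^4$. By
Lemma~\ref{momentlemma}(iii), and since $\sigma=o(\eps)$, their conditional
means are $O(\eps^2)$ in $L^4$. So by Burkholder's inequality, the maximum of
$|P_{n,1}|$ over a block of $\lceil\eps^{-2}\rceil$ iterations has bounded
fourth moment. There are $O(d\eps^2)$ blocks, whence
$$
\E\max_{n\le td}|\kappa P_{n,1}|^4=O(\kappa^4d\eps^2)
=O\big(1/(d\eps^2)\big)\to0\,. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{productthm}]
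(i) Run the same lifting on the target $N(0,c^{-2}I_d)$, and mark its
expectations with a tilde. Since $|Z_1|\to\ell$ in probability,
Theorem~\ref{gaussthm} gives
$\limsup_d\tilde\E|\Delta_n|^2\le n\,\eff(\ell)$, where $\Delta_n=X_n-X_0$.

Call $z\in\IR^d$ regular if $|z|\le2\ell$ and $\max_i|z_i|\le d^{-1/3}$. Each
$Z_j$ is regular with probability tending to one, and $\E|\Delta_n|^4$ is
bounded. So the event that some $Z_j$ with $j\le n$ is not regular
contributes $o(1)$ to $\E|\Delta_n|^2$.

Let $\omega$ be as in the proof of Theorem~\ref{gaussthm}. Together with a
string $(b_1,\ldots,b_n)\in\{0,1\}^n$ of decisions, it determines the
increments $z_j$ and the displacements $\delta_j=\sum_{i\le j}b_iz_i$,
regardless of the target. Given $\omega$, the probability of that string is
\begin{equation}\label{string}
\E\prod_{j=1}^n\alpha(W_j)^{b_j}[1-\alpha(W_j)]^{1-b_j},
\qquad
W_j=\log{\pi_d(X_0+\delta_{j-1}+z_j)\over\pi_d(X_0+\delta_{j-1})}\,,
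\end{equation}
where the expectation is over $X_0$ only. If $y$ is a sum of at most $n$
regular vectors, then $\sum|y_i|^3$ and $\sum y_i^4$ tend to zero uniformly.
So Taylor's theorem gives, uniformly in $L^1$,
$$
\log{\pi_d(X_0+y)\over\pi_d(X_0)}
=\sum_i y_i\,g'(X_{0,i})-{c^2|y|^2\over2}+o(1)\,.
$$
Take any sequence of regular $z_1,\ldots,z_n$, and pass to a subsequence
along which their Gram matrices converge. By the Lindeberg central limit
theorem, $(W_1,\ldots,W_n)$ has a limit law which depends on $f$ only through
$c$. Hence the values of \eqref{string} for the two targets differ by $o(1)$,
uniformly over regular $z_1,\ldots,z_n$. There are $2^n$ strings, and
$|\delta_n|\le2n\ell$ when the increments are regular. It follows that
$\E|\Delta_n|^2\le\tilde\E|\Delta_n|^2+o(1)$.

(ii) Split $Y_n-Y_0$ into a martingale and a sum of conditional means. By
\eqref{Ymoments}, the martingale has second moment
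$(n/d)(\eff(\ell)+o(1))$, and the sum has $L^2$ norm
$O(n\sigma\eps^2+n\sigma^2)$. Also,
$\|\kappa(P_{n,1}-P_{0,1})\|_2=O(\sigma/\eps)$. When $\eps=n^{-1/3}$ and
$n=o(d)$, both of these norms are $o(\sigma\sqrt n)$. Hence
$\E(X_{n,1}-X_{0,1})^2=(n/d)(\eff(\ell)+o(1))$. Summing over the $d$
exchangeable coordinates gives the limit. The last claim follows by fixing a
large $n$ and letting $d\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{keyprop}}
\label{sec-proofkey}

Convex duality reduces the proposition to finding the global maximum of a
function of two variables. We find it by showing that every critical point is
a strict local maximum, a strategy used by Fleischer \cite{fleischer} for
optimal quantisers. In this section $\pi=3.14\ldots$, and the notation is
independent of that in Section~\ref{sec-proofdiff}.

Fix $s>0$, and set
$$
b_*=2\,\Phi(-s/2),\qquad r=1-b_*,\qquad k={1\over2r},\qquad
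\Lambda={ks^2\over2}\,.
$$
Let $u(w)=e^w$ for $w\le0$, and $u(w)=1+w$ for $w\ge0$. Then $u$ is convex,
$u'=\alpha$, and the convex conjugate of $u$ is $u^*(t)=t\log t-t$ on
$[0,1]$. For $b\in(0,1)$ and $v>0$, define
\begin{align*}
J(b,v)&=\min_{\beta\in\IR}\ \big\{\E\,u(\beta+\sqrt v\,N)-b\beta\big\},\\
K(b,v)&=J(b,v)-\Lambda b-{k\over2}\,v\,b(1-b)\,.
\end{align*}
We will show that $K$ is maximised at $(b_*,s^2)$.

Write $\tau=\sqrt v$, $W=\beta+\tau N$, and $x=\tau+\beta/\tau$. The function
$\E\,u(W)$ is smooth in $(\beta,v)$. Its first $\beta$-derivative is
$\E\,\alpha(W)$, which increases from 0 to 1. Its second $\beta$-derivative
is
\begin{equation}\label{qdef}
q=\E[e^W\one_{W<0}]=e^{\beta+v/2}\,\Phi(-x)>0\,,
\end{equation}
and its $v$-derivative is $q/2$, by the heat equation. So the minimiser
$\beta=\beta(b,v)$ is the solution of $\E\,\alpha(W)=b$, and is smooth. With
$\beta$, $q$ and $x$ evaluated there, and with subscripts denoting partial
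derivatives,
\begin{equation}\label{gradK}
K_b=-\beta-\Lambda-{k\over2}\,v(1-2b),\qquad
K_v={q-kb(1-b)\over2}\,.
\end{equation}
At $(b_*,s^2)$ we have $\beta=-s^2/2$ and $q=b_*/2$, so this is a critical
point.

\begin{lemma}\label{Lambdalemma}
We have $2\Lambda\le\pi r/(1-r^2)$.
\end{lemma}

\begin{proof}
Since $2\Lambda=s^2/(2r)$, the claim is that
$2\Phi(s/2)-1-s/\sqrt{2\pi+s^2}\ge0$. This expression vanishes at $s=0$ and
as $s\to\infty$. Its derivative has the sign of
${3\over2}\log(1+s^2/(2\pi))-s^2/8$. That is a concave function of $s^2$,
which is zero at the origin and has positive slope there. So the derivative
is first positive and then negative, and the claim follows.
\end{proof}

\begin{lemma}\label{regionlemma}
Every critical point of $K$ has $x>-3/4$.
\end{lemma}

\begin{proof}
Suppose that $x\le-3/4$ at a critical point. Let $\theta=q/b\le1$,
$w=(1-b)/q$, and $y=\log(1+w)$. Since $b\le\E e^W$, \eqref{qdef} gives
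$\theta\ge\Phi(3/4)>3/4$. The equation $K_v=0$ gives $\theta=k(1-b)$ and
$1/w=kb$. As $\beta=-\tau|x|-\tau^2$, the equation $K_b=0$ then gives
$$
2\Lambda=2\tau|x|+\tau^2(2-\theta+1/w)\ \ge\ 2\tau|x|+\tau^2+\tau^2/w\,.
$$
Next, $1-b+q=\P(W<0)=\Phi(|x|+\tau)$. So by \eqref{qdef},
$$
y=\tau|x|+{\tau^2\over2}+R,\qquad
R=\log{\Phi(|x|+\tau)\over\Phi(|x|)}\le\min\{0.4\,\tau,\ \log(4/3)\},
$$
where we used that $\phi/\Phi<0.4$ on $[3/4,\infty)$. Therefore
$$
2y-2\Lambda\ \le\ 2R-\tau^2/w\ \le\ \min\{0.16\,w,\ 2\log(4/3)\}
\ \le\ 0.42\,y\,.
$$
For the last step, use $w\le3y/\log4$ if $w\le3$, and $y\ge\log4$ if $w\ge3$.
Hence $2\Lambda\ge1.58\,y>\pi y/2$.

On the other hand, $1/(2r)=k=\theta+1/w>3/4+1/w$. So $r<2/3$, and
$$
y\ \ge\ \log{1+r/2\over1-3r/2}
\ =\ \sum_{j\ge1}{(3/2)^j-(-1/2)^j\over j}\,r^j
\ \ge\ r+{r\over1-r}\ \ge\ {2r\over1-r^2}\,,
$$
because the first coefficient of the series is 2 and the others are at
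least~1. Lemma~\ref{Lambdalemma} now gives $2\Lambda\le\pi y/2$, a
contradiction.
\end{proof}

We next need some facts about truncated normal laws. For $t\in\IR$, let
$\rho_t$ and $\hat\rho_t$ be the laws on $(0,\infty)$ with densities
proportional to $e^{-ty-y^2/2}$ and $y\,e^{-ty-y^2/2}$. Let
$m(t)=\phi(t)/\Phi(-t)$, and put
$$
\eta(t)=m(t)-t,\qquad H(t)=m'(t)=m(t)\eta(t),\qquad
\chi(t)={1-H(t)\over\eta(t)^2}\,.
$$
By integration by parts, the first three moments of $\rho_t$ are $\eta$,
$1-t\eta$, and $2\eta-t(1-t\eta)$. It follows that $\rho_t$ has variance
$1-H(t)$, and $\hat\rho_t$ has variance $1-\chi(t)$. Sampford
\cite{sampford} proved that $0<H<1$ and $H'>0$.

\begin{lemma}\label{chilemma}
If $x\ge-3/4$ and $t\le x$, then $\chi(t)\le H(x)$.
\end{lemma}

\begin{proof}
Differentiating, and using $\eta'=H-1$, we find
\begin{equation}\label{odes}
H'=H\eta(1-\chi),\qquad \eta\chi'=2\chi(1-H)-H(1-\chi)\,.
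\end{equation}

We first show that $\chi\le H$ on $[-3/4,\infty)$. At $-3/4$ we have
$m>0.389$ and $\eta>1.139$, so $H(1+\eta^2)>1.01$, and thus $\chi<H$. As
$t\to\infty$, the laws $\rho_t$ and $\hat\rho_t$, rescaled by $t$, converge
with their moments to the Gamma laws of shapes 1 and 2. So $t^2(1-H)\to1$ and
$t^2(1-\chi)\to2$, and again $\chi<H$ for large $t$. Hence, if $\chi>H$
somewhere in $[-3/4,\infty)$, then $H-\chi$ has zeros $t_1<t_2$ with
$(H-\chi)'(t_1)\le0\le(H-\chi)'(t_2)$. At any zero we have
$\eta^2=(1-H)/H$, so \eqref{odes} gives
$$
\eta\,(H-\chi)'=(1-H)(1-2H)\,.
$$
Thus $H(t_1)\ge1/2\ge H(t_2)$, contradicting $H'>0$.

Now suppose that $\chi(t)>H(x)$ for some $t<x$, and let $t'$ maximise $\chi$
on $[t,x]$. Then $t'<x$, since $\chi(x)\le H(x)$. Also $\chi(t')>H(t')$, so
$\chi'(t')>0$ by \eqref{odes}. This contradicts the choice of $t'$.
\end{proof}

\begin{lemma}\label{hesslemma}
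We have $K_{vv}<0$ everywhere. At every critical point of $K$, we also have
$K_{bb}-K_{bv}^2/K_{vv}<0$.
\end{lemma}

\begin{proof}
For a bounded weight $F\ge0$, let $\Var_F$ be the variance of $N$ after its
law is reweighted by $F(W)$. Differentiating the Gaussian density shows that
$-v\,\partial_\beta^2\log\E F(W)=1-\Var_F$. We apply this to the weights
$\alpha'$, $\alpha$ and $1-\alpha$, whose expectations are $q$, $b$ and
$1-b$. Derivatives in $\beta$ are taken at fixed $v$.

Under the weight $\alpha'(W)=e^W\one_{W<0}$, the variable $-W/\tau$ has law
$\rho_x$. So $-v(\log q)_{\beta\beta}=H(x)$, which we abbreviate to $H$. Let
$D=q_\beta/q-k(1-2b)$. We have $\beta_b=1/q$ and $\beta_v=-q_\beta/(2q)$, and
$q$ solves the heat equation in $(\beta,v)$. So \eqref{gradK} gives
$$
K_{bb}=kv-{1\over q},\qquad K_{bv}={D\over2},\qquad
K_{vv}=-{qH\over4v}<0\,.
$$
With $G=kvq>0$, it remains to show that at a critical point,
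\begin{equation}\label{goal}
vD^2<H(1-G)\,.
\end{equation}

The other two weights give
\begin{align*}
H_1&:=1-\Var_\alpha=v\Big({q^2\over b^2}-{q_\beta\over b}\Big),\\
H_0&:=1-\Var_{1-\alpha}=v\Big({q^2\over(1-b)^2}+{q_\beta\over1-b}\Big).
\end{align*}
At a critical point $q=kb(1-b)$, so $bH_1+(1-b)H_0=G$ and $H_0-H_1=kvD$.
Therefore
\begin{equation}\label{varidentity}
bH_1^2+(1-b)H_0^2-G^2=b(1-b)(H_0-H_1)^2=G\,vD^2\,.
\end{equation}
We claim that $H_0,H_1\in[0,H]$. Granting this, the left side of
\eqref{varidentity} is at most $G(H-G)$. Then $vD^2\le H-G<H(1-G)$, which is
\eqref{goal}.

Both $H_0$ and $H_1$ are non-negative by (H), since the weights are
log-concave.

To see that $H_1\le H$, note that the $\alpha'$-weighted law of $N$ is the
$\alpha$-weighted law conditioned on a half-line $(-\infty,t]$. Such
conditioning cannot increase the variance of a log-concave variable $L$
\cite{burdett}. Indeed, the $t$-derivative of $\Var(L\,|\,L\le t)$ is a
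non-negative multiple of
$(\E[t-L\,|\,L\le t])^2-\Var(L\,|\,L\le t)$, and a non-negative log-concave
variable has variance at most its squared mean \cite{barlow}.

Finally, under the weight $1-\alpha$, the variable $-W/\tau$ has density on
$(0,\infty)$ proportional to
$$
\big(e^{-(x-\tau)y}-e^{-xy}\big)e^{-y^2/2}
=\int_{x-\tau}^x y\,e^{-ty-y^2/2}\,dt\,.
$$
This is a mixture of laws $\hat\rho_t$ with $t\le x$. By
Lemmas~\ref{regionlemma} and~\ref{chilemma}, each of them has variance at
least $1-H$. Hence so does the mixture, and $H_0\le H$.
\end{proof}

\begin{lemma}\label{maxlemma}
For all $b\in(0,1)$ and $v>0$, we have $K(b,v)\le K_*:=K(b_*,s^2)$.
\end{lemma}

\begin{proof}
Let $V(b)=\sup_{v>0}K(b,v)$ and $b_0=\max(0,1-2r)<b_*$. Fix $b$. As $v\to0$,
we have $\beta\to\log b$, $q\to b$, and $J\to b-b\log b$. As $v\to\infty$, we
have $q\le(2\pi v)^{-1/2}\to0$.

If $b>b_0$, then $k(1-b)<1$. So by \eqref{gradK} and $K_{vv}<0$, the supremum
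is attained at a unique $v(b)>0$, which is smooth in $b$. Along this curve,
$V'=K_b$ and $V''=K_{bb}-K_{bv}^2/K_{vv}$. By Lemma~\ref{hesslemma}, $V''<0$
at every zero of $V'$ in $(b_0,1)$. Hence $b_*$ is the only such zero, and
$V\le V(b_*)=K_*$ on $(b_0,1)$.

If $b_0>0$, then also $V(b_0)\le K_*$, by continuity of $K$. For $b\le b_0$
we have $K_v<0$ for all $v$, so $V(b)=b-b\log b-\Lambda b$. By
Lemma~\ref{Lambdalemma},
$$
V'(b)\ \ge\ -\log(1-2r)-\Lambda
\ \ge\ {2r\over1-r}-{\pi r\over2(1-r^2)}\ >\ 0\,.
$$
So $V\le K_*$ on $(0,b_0]$ as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{keyprop}]
Define
$$
\psi_s(t)=2k\,\big[K_*+\Lambda t+u^*(t)\big]\,,
$$
which is jointly continuous in $s$ and $t$.

For (ii), let $C=\E[YA]$. Replacing $Y$ by $-Y$ if necessary, we may assume
that $C\ge0$. For any $\beta$ and any $\tau>0$, Fenchel's inequality and
$Y\preceq N$ give
\begin{equation}\label{fenchel}
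b\beta+\tau C\ \le\ \E\,u(\beta+\tau Y)+\E\,u^*(A)
\ \le\ \E\,u(\beta+\tau N)+\E\,u^*(A)\,.
\end{equation}
Hence $\tau C\le J(b,\tau^2)+\E\,u^*(A)$. By Lemma~\ref{maxlemma},
\begin{equation}\label{final}
\tau C-{k\over2}\,\tau^2\,b(1-b)\ \le\ K_*+\Lambda b+\E\,u^*(A)
\ =\ {\E\,\psi_s(A)\over2k}\,.
\end{equation}
The supremum of the left side over $\tau>0$ is $C^2/[2kb(1-b)]$, which proves
(ii). Taking $Y=0$ and $A$ constant shows that $\psi_s\ge0$ on $(0,1)$, and
hence on $[0,1]$.

For (i), take $Y=N$, $\beta=-s^2/2$, $\tau=s$, and
$A=\alpha(\beta+\tau N)=u'(\beta+\tau N)$. Then $b=b_*$, and equality holds
in \eqref{fenchel} and \eqref{final}. Gaussian integration by parts gives
$C=sq=sb_*/2$. Therefore
$$
\E\,\psi_s(A)=2k\Big({s^2b_*\over2}-{s^2b_*\over4}\Big)
={s^2b_*\over4(1-b_*)}={h(s)\over4}\,. \qedhere
$$
\end{proof}

\end{document}
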